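# Generalized KM theorems with relaxation parameters larger than one, and their applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Krasnoselski-Mann (KM) theorem and its inexact and perturbed versions require the relaxation parameters $\alpha_k$ to lie in $[0,1]$. We prove a KM theorem in real Hilbert space for nonnegative parameters which may exceed one infinitely often and may be unbounded. They are assumed to satisfy an explicit compensation condition, which is automatic on $[0,1]$. Under this condition we determine exactly when the iteration converges weakly for every nonexpansive operator with a fixed point. Errors are allowed if they are summable with explicit weights, which are the usual ones on $[0,1]$. For periodic parameters with exactly one value above one per period, convergence holds for all such operators if and only if the sum of $\alpha_k(1-\alpha_k)$ over a period is nonnegative. A counterexample shows that $\sum\alpha_k(1-\alpha_k)=+\infty$ alone does not suffice.

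**Key words:** fixed point, nonexpansive operator, over-relaxation, weak convergence, proximal point algorithm

## 1 Introduction and preliminary

Many methods for monotone inclusions and feasibility problems are instances of the KM iteration

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kNx^k,\qquad k=0,1,\dots\tag{1.1}$$

Here $N$ is a *nonexpansive* (*ne*) operator on a real Hilbert space $\mathcal H$, that is, $\|Nx-Ny\|\le\|x-y\|$ for all $x,y$. Its convergence for $\alpha_k\in[0,1]$ with $\sum\alpha_k(1-\alpha_k)=+\infty$ goes back to Groetsch [12] and Reich [13]. Our starting point is the following extension, stated by Yang and Zhao [15, Theorems 2.2 and 2.3]; see also Combettes [5] and Xu [14]. Write $D_\rho(N_k,N)=\sup_{\|x\|\le\rho}\|N_kx-Nx\|$.

**Theorem 1.1** *Let $N$ be ne with a fixed point, $\alpha_k\in(0,1)$ and $\sum\alpha_k(1-\alpha_k)=+\infty$. The iterates converge weakly to a fixed point of $N$ if $Nx^k$ in (1.1) is replaced either by $y^k$ with $\sum\alpha_k\|y^k-Nx^k\|<+\infty$, or by $N_kx^k$ with $N_k$ ne and $\sum\alpha_kD_\rho(N_k,N)<+\infty$ for all $\rho>0$.*

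Later work has treated Banach spaces [14], rates [3, 8] and inertia [9], while keeping $\alpha_k\le1$ for a general *ne* operator. Steps beyond the classical range are known in two other situations. For gradient descent on smooth convex functions they are used by Grimmer [11] and by Altschuler and Parrilo [1], whose arguments need the objective function. Combettes and Madariaga [6] allow random relaxations beyond that range under a condition in expectation, and obtain almost sure convergence. Neither approach gives a prescribed sequence that works for every *ne* operator, and we know of no earlier theorem of this kind with $\sum(\alpha_k-1)^+=+\infty$.

We prove such a theorem here. Throughout, $\alpha_k\ge0$, $t^\pm=\max\{\pm t,0\}$, and

$$\tau_k=\alpha_k(1-\alpha_k),\qquad \Gamma_k=1+4\tau_k^-=\max\{1,(2\alpha_k-1)^2\}.$$

A step is called *long* if $\alpha_k>1$. With empty sums equal to $0$ and empty products equal to $1$, put

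$$c_k=\sup_{n\ge k}\Big(-\sum_{i=k}^{n-1}\tau_i\,\Gamma_k\cdots\Gamma_{i-1}\Big),\qquad\text{so that}\qquad c_k=\max\{0,\Gamma_kc_{k+1}-\tau_k\}.\tag{1.2}$$

**Definition 1.1** *The sequence $\{\alpha_k\}$ is compensated if the partial sums of $\sum_k\tau_k\Gamma_0\cdots\Gamma_{k-1}$ are bounded below. Equivalently, one, and hence every, $c_k$ is finite.*

Every sequence in $[0,1]$ is compensated, with $c_k\equiv0$. For any compensated sequence, (1.2) gives

$$c_k\le c_{k+1}\le c_k+\tau_k\ \text{ if }\alpha_k\le1,\qquad c_{k+1}\le c_k\ \text{ if }\alpha_k>1.\tag{1.3}$$

Moreover $s_k:=c_k+\tau_k-\Gamma_kc_{k+1}\ge0$, and

$$\tau_k=c_{k+1}-c_k+\sigma_k,\qquad 0\le\sigma_k:=s_k+4\tau_k^-c_{k+1}\le s_k+4c_k|\tau_k|.\tag{1.4}$$

In particular the partial sums of $\sum\tau_k$ are at least $-c_0$.

For a *ne* operator $N$ we set $G=I-N$, which is $2$-Lipschitz, and

$$Q(x,y)=\|x-y\|^2-\|Nx-Ny\|^2=2\langle x-y,Gx-Gy\rangle-\|Gx-Gy\|^2\ge0 .$$

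We use two standard facts.

**Lemma 1.1** [2] *(i) If $N$ is ne, $u_n\rightharpoonup u$ and $Gu_n\to0$, then $Nu=u$. (ii) If $a_k,\delta_k\ge0$, $a_{k+1}\le a_k+\delta_k$ and $\sum\delta_k<+\infty$, then $\{a_k\}$ converges.*

The next two lemmas describe exact steps.

**Lemma 1.2** *Let $N$ be ne, $\alpha\ge0$, $g=Gx$, $\bar x=x-\alpha g$ and $\bar g=G\bar x$. For every fixed point $z$,*

$$\|\bar x-z\|^2=\|x-z\|^2-\alpha(1-\alpha)\|g\|^2-\alpha Q(x,z).\tag{1.5}$$

*Furthermore,*

$$\|\bar g\|\le\max\{1,2\alpha-1\}\|g\|,\qquad (1-\alpha)\|g-\bar g\|^2\le\alpha(\|g\|^2-\|\bar g\|^2).\tag{1.6}$$

*If $N0=0$, $\|\bar x\|\le R$ and $q=Q(\cdot,0)$, then*

$$2\alpha\|g\|^2\le q(x)-q(\bar x)+2R\|g-\bar g\|+\|g\|^2-\|\bar g\|^2.\tag{1.7}$$

*If in addition $\alpha\ge3/4$, then $\gamma=\max\{\|g\|,\|\bar g\|\}$ satisfies*

$$\gamma^4\le4q(x)\gamma^2+16R^2\|g-\bar g\|^2.\tag{1.8}$$

**Proof.** Expanding the square gives (1.5). The first part of (1.6) follows from $\bar g=(1-\alpha)g+Nx-N\bar x$, and the second is a rearrangement of $Q(x,\bar x)\ge0$. The identity

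$$q(x)-q(\bar x)=2\alpha\|g\|^2+2\langle\bar x,g-\bar g\rangle-\|g\|^2+\|\bar g\|^2$$

gives (1.7). For $\alpha\ge3/4$, (1.7) implies $\gamma^2\le2q(x)+4R\|g-\bar g\|$. Multiply by $\gamma^2$ and use $4R\|g-\bar g\|\gamma^2\le\frac12\gamma^4+8R^2\|g-\bar g\|^2$ to obtain (1.8). □

**Lemma 1.3** *Let $N$ be ne, $h_i=Gu_i$, and $u_{i+1}=u_i-\beta_ih_i$ for $0\le i<n$. Suppose that $\beta_0\ge0$, $\beta_1,\dots,\beta_{n-1}\in[0,3/4]$ and $\ell=\beta_1+\dots+\beta_{n-1}\le1$. Then*

$$\ell\|h_0-h_1\|^2\le48\Delta,\qquad\text{where }\ \Delta=\max\{1,(2\beta_0-1)^2\}\|h_0\|^2-\|h_n\|^2 .$$

**Proof.** By (1.6), $0\le\|h_1\|^2-\|h_n\|^2\le\Delta$, and $\|h_i-h_{i+1}\|^2\le4\beta_i(\|h_i\|^2-\|h_{i+1}\|^2)$ for $i\ge1$. The Cauchy-Schwarz inequality gives $\|h_i-h_n\|\le2\sqrt\Delta$ for $1\le i\le n$. Hence $u_0-u_n$ is within $2\ell\sqrt\Delta$ of $\beta_0h_0+\ell h_n$.

Put $A=\|h_0\|$, $B=\|h_n\|$ and $\delta=\|h_0-h_n\|$. From $Q(u_0,u_n)\ge0$ we get

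$$\ell\delta^2\le\big[\beta_0(A^2-B^2)+(\beta_0-1)\delta^2\big]+\ell(A^2-B^2)+4\ell\delta\sqrt\Delta .$$

The bracket is at most $\Delta$. This is clear for $\beta_0\le1$. For $\beta_0>1$, the bound $\delta\le A+B$ shows that it is at most $(A+B)((2\beta_0-1)A-B)\le\Delta$.

Also $A^2-B^2\le\Delta$ and $4\ell\delta\sqrt\Delta\le\frac12\ell\delta^2+8\Delta$. Thus $\ell\delta^2\le20\Delta$, and $\ell\|h_0-h_1\|^2\le2\ell\delta^2+8\Delta\le48\Delta$. □

Section 2 contains the convergence theorems and the results on their sharpness. Section 3 applies them to several algorithms, and Section 4 states what remains open.

## 2 Generalized KM theorems

We consider first the inexact iteration

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_ky^k,\qquad\|y^k-Nx^k\|\le\varepsilon_k(1+\|x^k\|),\tag{2.1}$$

with

$$\sum_{k=0}^{+\infty}\sqrt{1+4c_{k+1}}\;\alpha_k\varepsilon_k<+\infty.\tag{2.2}$$

If $\{c_k\}$ is bounded, (2.2) is the usual condition $\sum\alpha_k\varepsilon_k<+\infty$.

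**Theorem 2.1** *Let $\{\alpha_k\}\subset[0,+\infty)$ be compensated. The following statements are equivalent.*

*(a) $\sup_n\sum_{k<n}(\tau_k+\tau_k^2)=+\infty$.*

*(b) For every real Hilbert space and every ne operator $N$ on it with a fixed point, each sequence satisfying (2.1) and (2.2) converges weakly to a fixed point of $N$, and $\|x^k-Nx^k\|\to0$.*

*(c) When $N$ is the rotation of $\mathbb R^2$ through a right angle, (1.1) converges to $0$ from every starting point.*

**Proof.** Clearly (b) implies (c). For the rotation in (c), $\|x^{k+1}\|^2=(1-2\tau_k)\|x^k\|^2$. Since $\tau_k\le1/4$, we have $\log(1-2\tau_k)\ge-2\tau_k-4\tau_k^2$. If (a) fails, then by (1.4) the partial sums of $\sum\tau_k$ are bounded and $\sum\tau_k^2<+\infty$. Hence $x^k\not\to0$ when $x^0\ne0$, so (c) implies (a).

Now assume (a). After a translation, which changes $\varepsilon_k$ by a constant factor, we may suppose that $N0=0$. Put

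$$g_k=Gx^k,\qquad\bar x^{k+1}=x^k-\alpha_kg_k,\qquad\bar g_{k+1}=G\bar x^{k+1},\qquad q_k=q(x^k),$$

$$d_k=\Gamma_k\|g_k\|^2-\|\bar g_{k+1}\|^2\ge0,\qquad\eta_k=\sqrt{1+4c_{k+1}}\,\|x^{k+1}-\bar x^{k+1}\|.$$

The main task is to prove $g_k\to0$, since long steps can increase $\|g_k\|$.

*Step 1. Boundedness and summability.* For a fixed point $z$ let $\phi_k(x)=(\|x-z\|^2+c_k\|Gx\|^2)^{1/2}$. This function is $\sqrt{1+4c_k}$-Lipschitz, and by (1.5)

$$\phi_{k+1}(\bar x^{k+1})^2=\phi_k(x^k)^2-s_k\|g_k\|^2-\alpha_kQ(x^k,z)-c_{k+1}d_k.\tag{2.3}$$

Hence $\phi_{k+1}(x^{k+1})\le\phi_k(x^k)+\eta_k$. For $z=0$ this gives

$$1+\phi_{k+1}(x^{k+1})\le(1+\phi_k(x^k))\big(1+\sqrt{1+4c_{k+1}}\,\alpha_k\varepsilon_k\big).$$

By (2.2), $\phi_k(x^k)$ is therefore bounded by some $R>0$, and $\sum\eta_k<+\infty$. By Lemma 1.1(ii), $\phi_k(x^k)$ converges for every fixed point $z$.

The numbers $\|x^k\|$, $\|\bar x^k\|$, $\sqrt{c_k}\|g_k\|$ and $\sqrt{c_k}\|\bar g_k\|$ are at most $R$. Also $\|g_k\|,\|\bar g_k\|\le2R$, and $c_{k+1}\|g_k\|^2\le2R^2$ by (1.3). Below, $M$ denotes constants depending only on $R$. Summing (2.3) with $z=0$ yields

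$$\sum_k\big(s_k\|g_k\|^2+\alpha_kq_k+c_{k+1}d_k+\eta_k\big)<+\infty.\tag{2.4}$$

Let $E_k=c_k\|g_k\|^2$ and $m_k=\tau_k\|g_k\|^2$. We have

$$\big|E_{k+1}-c_{k+1}\|\bar g_{k+1}\|^2\big|\le2R\eta_k\tag{2.5}$$

and $c_{k+1}\|\bar g_{k+1}\|^2=E_k+m_k-s_k\|g_k\|^2-c_{k+1}d_k$. Consequently

$$E_{k+1}=E_k+m_k+r_k,\qquad\sum|r_k|<+\infty.\tag{2.6}$$

*Step 2. We prove that*

$$\sum_kc_{k+1}\tau_k^+\|g_k\|^4<+\infty.\tag{2.7}$$

If $3/4<\alpha_k\le1$, then (1.8) and (1.6) bound the $k$th term by $8R^2\alpha_kq_k+16R^2c_{k+1}d_k$. These terms are summable by (2.4).

Call a maximal interval of indices with $\alpha_k\le3/4$ a *run*. For $k$ in a run starting at $j$, set

$$\ell_k=\alpha_j+\dots+\alpha_k,\qquad\lambda_k=\min\{c_{k+1}\|g_k\|^2,\ell_k\}.$$

Set $\lambda_k=0$ outside the runs, and $\lambda_{-1}=\eta_{-1}=0$. If $k-1$ and $k$ lie in the same run, then (1.3), (1.6) and (2.5) give

$$c_{k+1}\|g_k\|^2\le c_k\|g_{k-1}\|^2+2R\eta_{k-1}+4R^2\alpha_k.$$

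At the start of a run, $\lambda_j\le\alpha_j$. So $\lambda_k-\lambda_{k-1}\le M(\alpha_k+\eta_{k-1})$ for all $k$.

Inside a run, (1.6) gives $\|g_k-\bar g_{k+1}\|\le2\sqrt{\alpha_kd_k}$. Since $\lambda_k\le\sqrt{\lambda_kc_{k+1}}\|g_k\|$,

$$2R\lambda_k\|g_k-\bar g_{k+1}\|\le\lambda_k\alpha_k\|g_k\|^2+4R^2c_{k+1}d_k .$$

Multiply (1.7) by $\lambda_k$. Using $\lambda_kd_k\le4R^2c_{k+1}d_k$ and $|q(\bar x^{k+1})-q_{k+1}|\le4R\eta_k$, we obtain

$$\lambda_k\alpha_k\|g_k\|^2\le\lambda_k(q_k-q_{k+1})+M(c_{k+1}d_k+\eta_k).$$

This also holds trivially outside the runs. Summation by parts gives

$$\sum_{k\le n}\lambda_k(q_k-q_{k+1})\le\sum_{k\le n}(\lambda_k-\lambda_{k-1})q_k\le M\sum_k(\alpha_k+\eta_{k-1})q_k<+\infty.$$

Hence

$$\sum_k\lambda_k\alpha_k\|g_k\|^2<+\infty.\tag{2.8}$$

If $\ell_k>1$, then $c_{k+1}\|g_k\|^2\le M\lambda_k$. If $\ell_k\le1$, then $c_{k+1}\le c_j+\ell_k$ gives $c_{k+1}\|g_k\|^2\le M\lambda_k+c_j\|g_k\|^2$. In view of (2.8) and $\tau_k^+\le\alpha_k$, it remains to sum over all runs the quantities

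$$Z=\sum_{k\text{ in the run},\ \ell_k\le1}\alpha_kc_j\|g_k\|^4 .$$

Each $Z$ is finite, so we may disregard a run starting at $0$ and an infinite run.

For any other run, let the indices in $Z$ be $j,\dots,n-1$. Put $a=j-1$, $\ell=\ell_{n-1}$ and $\bar\eta=\sum_{k=a}^{n-1}\eta_k$. Note that $\alpha_a>3/4$. Perform exact steps from $x^a$ with parameters $\alpha_a,\dots,\alpha_{n-1}$, and denote the values of $G$ along this orbit by $h_a=g_a$, $h_j=\bar g_j,\dots,h_n$.

The steps in the run are *ne* maps, and $c_j\le c_k$ for $j\le k\le n$. For these $k$ we therefore have $\sqrt{c_j}\|g_k-h_k\|\le\bar\eta$ and $\|h_k\|\le\|h_j\|$. Thus

$$c_j\big|\|g_k\|^2-\|h_k\|^2\big|\le2R\bar\eta.\tag{2.9}$$

By (2.9), (1.8) and Lemma 1.3,

$$Z\le c_j\ell\|h_j\|^4+M\bar\eta\le M\Big(q_a+c_j\big(\Gamma_a\|g_a\|^2-\|h_n\|^2\big)+\bar\eta\Big).$$

By (2.9) and (2.5),

$$c_j\big(\Gamma_a\|g_a\|^2-\|h_n\|^2\big)\le c_j\sum_{k=a}^{n-1}\big(\Gamma_k\|g_k\|^2-\|g_{k+1}\|^2\big)+2R\bar\eta\le\sum_{k=a}^{n-1}c_{k+1}d_k+4R\bar\eta .$$

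The intervals $[a,n-1]$ of different runs are disjoint, and $q_a\le\frac43\alpha_aq_a$. So (2.4) completes the proof of (2.7).

*Step 3. We prove that $\liminf\|g_k\|=0$.* The sequence $\{m_k\}$ is bounded by (2.6). If $m_k>0$, both $E_k$ and $E_{k+1}$ are at most $c_{k+1}\|g_k\|^2+2R\eta_k$. Hence $\sum(E_k+E_{k+1})m_k^+<+\infty$ by (2.7). From

$$E_{k+1}^2-E_k^2=(E_k+E_{k+1})(m_k+r_k)$$

it follows that $\sum(E_k+E_{k+1})|m_k|<+\infty$ and that $E_k$ converges. Since $|m_k|\le E_k+E_{k+1}+|r_k|$, also $\sum m_k^2<+\infty$. As $\|\bar g_{k+1}\|^2\le\|g_k\|^2+4|m_k|$, we get

$$\limsup_k\,(\|g_{k+1}\|-\|g_k\|)\le0.\tag{2.10}$$

Together with (2.4) and (1.4), these summability statements show that for every $\epsilon>0$

$$\sum_{k:\ \|g_k\|\ge\epsilon}\big(\sigma_k+c_k|\tau_k|+\tau_k^2\big)<+\infty.\tag{2.11}$$

For the indices in this sum, $c_k\le R^2/\epsilon^2$. If they included all large $k$, then (1.4) and (2.11) would contradict (a). So $\liminf\|g_k\|=0$.

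*Step 4. We prove that $g_k\to0$.* Suppose that $L=\limsup\|g_k\|>0$, and fix $\epsilon\in(0,L/2)$. Let $n\to+\infty$ through indices with $\|g_n\|\ge L/2$, and let $j-1$ be the last index before $n$ with $\|g_{j-1}\|<\epsilon$. Then $j\to+\infty$, and eventually $\|g_j\|\le2\epsilon$ by (2.10). All terms $o(1)$ below are uniform in $k\in[j,n]$.

By (2.11), $\sum_{k=j}^{n}(\sigma_k+c_k|\tau_k|+\tau_k^2)=o(1)$. By (1.4),

$$|c_{k+1}^2-c_k^2|\le2c_k(|\tau_k|+\sigma_k)+(|\tau_k|+\sigma_k)^2 .$$

Hence $c_k^2-c_j^2=o(1)$, so $c_k-c_j=o(1)$ and $\sum_{i=j}^{k-1}\tau_i=o(1)$. For large $n$ we thus have $\alpha_k<2$ on $[j,n]$, and

$$W_k:=\prod_{i=j}^{k-1}(1+\tau_i/2)^{-1}=1+o(1),\qquad|W_{k+1}-W_k|\le|\tau_k| .$$

Since $E_k$ converges and $E_k\le4R^2c_k$, (2.6) gives

$$\sum_{k=j}^{n-1}W_{k+1}m_k=W_nE_n-E_j-\sum_{k=j}^{n-1}\big((W_{k+1}-W_k)E_k+W_{k+1}r_k\big)=o(1).\tag{2.12}$$

We next average over past iterates. Put $p_k=\alpha_k/2$, and define finitely supported probability measures by

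$$\pi_j=\delta_{x^j},\qquad\pi_{k+1}=(1-p_k)\pi_k+p_k\delta_{x^k}.$$

Let

$$u_k=\int\xi\,d\pi_k(\xi),\qquad v_k=\int G\xi\,d\pi_k(\xi),\qquad w_k=x^k-u_k+2v_k,$$

$$\mu_k=\tfrac12\iint Q\,d\pi_k\,d\pi_k\ge0,\qquad\bar Q_k=\int Q(x^k,\xi)\,d\pi_k(\xi)\ge0 .$$

Then $w_j=2g_j$ and $w_{k+1}=(1-p_k)w_k+x^{k+1}-\bar x^{k+1}$, so

$$\|w_n\|+\sum_{k=j}^{n-1}p_k\|w_k\|\le4\epsilon+o(1).\tag{2.13}$$

The function $Q(x,\xi)$ is a quadratic form in $(x-\xi,Gx-G\xi)$. Expanding it about the mean gives

$$\begin{aligned}\bar Q_k&=\mu_k+2\langle x^k-u_k,g_k-v_k\rangle-\|g_k-v_k\|^2\\&=\mu_k+4\|v_k\|^2-\|v_k+g_k\|^2+\theta_k,\end{aligned}\tag{2.14}$$

where $\theta_k=2\langle w_k,g_k-v_k\rangle$ and $|\theta_k|\le8R\|w_k\|$. We also have

$$v_{k+1}=(1-p_k)v_k+p_kg_k,\qquad\mu_{k+1}=(1-p_k)^2\mu_k+p_k(1-p_k)\bar Q_k .$$

Expand $\|v_{k+1}\|^2$ and eliminate $\langle v_k,g_k\rangle$ by (2.14). Since $(1-p_k)(1+2p_k)=1+\tau_k/2$, the result is

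$$2\|v_{k+1}\|^2=2(1+\tau_k/2)\|v_k\|^2-m_k+2p_k(1-p_k)(\mu_k-\bar Q_k+\theta_k).$$

Therefore $K_k=2\|v_k\|^2+\frac23\mu_k$ satisfies

$$K_{k+1}=(1+\tau_k/2)K_k-m_k-\tfrac43p_k(1-p_k)\bar Q_k+2p_k(1-p_k)\theta_k .$$

Multiply by $W_{k+1}$, sum over $j\le k<n$, and discard the terms with $\bar Q_k$. As $K_j=2\|g_j\|^2\le8\epsilon^2$ and $\epsilon\le R$, (2.12) and (2.13) give $K_n\le M\epsilon+o(1)$. By (2.14) and $\bar Q_n\ge0$,

$$L^2/4\le\|g_n\|^2\le2\|v_n+g_n\|^2+2\|v_n\|^2\le5K_n+2|\theta_n|\le M\epsilon+o(1).$$

Since $M$ does not depend on $\epsilon$, this is impossible for small $\epsilon$. Hence $g_k\to0$.

*Step 5. Weak convergence.* By Lemma 1.1(i), every weak cluster point of the bounded sequence $\{x^k\}$ is a fixed point. Let $z,z'$ be two of them. By Step 1, $\|x^k-z\|^2-\|x^k-z'\|^2$ converges, hence so does $\langle x^k,z-z'\rangle$. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. □

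**Remark.** For $\alpha_k\in[0,1]$ we have $c_k=0$, and (a) is equivalent to $\sum\tau_k=+\infty$. So the inexact part of Theorem 1.1 is a special case. With long steps, convergence can hold even though the partial sums of $\sum\tau_k$ are bounded.

Step 1 adapts the familiar combination of (1.5) with monotonicity of the residual, which gives the Hilbert space rate for $\alpha_k\le1$ (see [8]). Averages over past iterates are also used in [8], and the weighted use of $Q\ge0$ in Step 4 is in the spirit of the multipliers of Zames and Falb [16].

We turn to a sequence of operators approximating $N$.

**Theorem 2.2** *Let $\{\alpha_k\}$ be compensated and satisfy (a), and let $N$ be ne with a fixed point. Let $N_k$ be operators on $\mathcal H$ with*

$$\sum_k\sqrt{1+4c_{k+1}}\,\alpha_kD_\rho(N_k,N)<+\infty\qquad\text{for every }\rho>0.$$

*Then every bounded sequence generated by $x^{k+1}=(1-\alpha_k)x^k+\alpha_kN_kx^k$ converges weakly to a fixed point of $N$. Boundedness is automatic in each of the following cases:*

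*(i) the $N_k$ are ne and $\sum\tau_k^-<+\infty$;*

*(ii) $\|N_kx-Nx\|\le\varepsilon_k(1+\|x\|)$ for all $x$, where $\{\varepsilon_k\}$ satisfies (2.2).*

**Proof.** If $\|x^k\|\le\rho$ for all $k$, apply Theorem 2.1 with $\varepsilon_k=D_\rho(N_k,N)$. Case (ii) is covered by Theorem 2.1 directly. In case (i), a fixed point $z$ and any $\rho>\|z\|$ satisfy

$$\|x^{k+1}-z\|\le\sqrt{\Gamma_k}\,\|x^k-z\|+\alpha_kD_\rho(N_k,N),$$

and $\prod\Gamma_k<+\infty$. □

**Remark.** Case (i) contains the perturbed part of Theorem 1.1. In general, boundedness has to be assumed. On $\mathbb R$ take $N=0$, the *ne* operators $N_k=(-1)^k(I-P_{[-k,k]})$, where $P$ denotes projection, and the parameters $\frac12,\frac65,\frac12,\frac65,\dots$. These parameters are covered by the next theorem, and $D_\rho(N_k,N)=0$ for $k\ge\rho$. However, $|x^{k+2}|\ge\frac75|x^k|-2(k+1)$ for even $k$, so the iterates are unbounded when $x^0$ is large.

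The following theorem makes the hypotheses concrete.

**Theorem 2.3** *(i) Suppose that, from some index on, the steps split into consecutive finite blocks $B$, each consisting of steps with $\alpha_k\le1$ followed by long steps. If*

$$\prod_{k\in B}\Gamma_k\le1+4\sum_{k\in B}\tau_k^+\tag{2.15}$$

*for every block, then $\{\alpha_k\}$ is compensated, and $1+4c_k\le\prod_{i\in B}\Gamma_i$ for $k\in B$. For a block with one long step, (2.15) means $\sum_{k\in B}\tau_k\ge0$.*

*(ii) Let $\{\alpha_k\}$ be periodic, with exactly one long step per period, and let $S$ be the sum of $\tau_k$ over a period. If $S\ge0$, then statement (b) holds, and (2.2) is equivalent to $\sum\alpha_k\varepsilon_k<+\infty$. If $S<0$, then (1.1) has unbounded orbits for some rotation of the plane.*

**Proof.** (i) In each block define $b_k=\max\{0,\Gamma_kb_{k+1}-\tau_k\}$ backwards, starting from the value $0$ just after the block. On the long steps, $1+4b_k=\Gamma_k(1+4b_{k+1})$. On the preceding steps, $b_k=(b_{k+1}-\tau_k)^+$. By (2.15), the value at the first index of the block is $0$, so the definitions in successive blocks agree. Iterating $b_k\ge\Gamma_kb_{k+1}-\tau_k$ and using $b_n\ge0$ gives $c_k\le b_k$.

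(ii) If $S\ge0$, apply (i) to the periods that end with the long step. Then $\{c_k\}$ is bounded. Condition (a) holds because $\sum\tau_k^2=+\infty$ and the partial sums of $\sum\tau_k$ are bounded below.

For the rotation through an angle $\vartheta$, with $t=\sin^2(\vartheta/2)$, one period multiplies $\|x\|^2$ by

$$\prod(1-4t\tau_k)=1-4tS+O(t^2).$$

If $S<0$, this exceeds $1$ for small $t>0$. □

**Remark.** Two alternating parameters $\alpha,\beta\ge0$ thus give weak convergence to a fixed point, for every *ne* operator that has one, exactly when

$$(2\alpha-1)^2+(2\beta-1)^2\le2\qquad\text{and}\qquad(\alpha,\beta)\notin\{0,1\}^2.$$

The classical square is replaced by the nonnegative part of its circumscribed disc.

Also, any sequence of long steps $\beta_1,\beta_2,\dots$, even an unbounded one, can be used if each $\beta_n$ is preceded by $\lceil4\beta_n(\beta_n-1)\rceil$ steps of size $1/2$.

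For two consecutive long steps of size $\beta$, (2.15) asks for $(2\beta-1)^4-1$ steps of size $1/2$, although $8\beta(\beta-1)$ would already make the sum of the $\tau_k$ nonnegative. The fourth power cannot be lowered.

**Theorem 2.4** *For arbitrarily large $\beta$ there are an integer $p\ge10^{-11}\beta^4$, a ne operator $N$ on $\ell_2(\mathbb Z)$ with $N0=0$, and parameters $\alpha_k\in\{1/2,1,\beta\}$ with the following properties. The steps split into finite blocks, each made of $p$ steps of size $1/2$ and some steps of size $1$, followed by two steps of size $\beta$. Moreover $\sum\tau_k=+\infty$, and (1.1) has an unbounded orbit.*

**Proof.** For a positive integer $r$ put $p=4r^2$, $w=5000r$ and $\beta=10\sqrt w$. Then $p\ge10^{-11}\beta^4$.

Let $U$ be the right shift and $U_\alpha=(1-\alpha)I+\alpha U$. Let $f_t$ be the indicator of $\{t,\dots,t+w-1\}$, normalized to have norm one. Then $\langle f_t,f_{t'}\rangle=(1-|t-t'|/w)^+$. If $X$ is binomial with parameters $p$ and $1/2$, then $U_{1/2}^pf_t=\mathbb Ef_{t+X}$, and so

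$$\|U_{1/2}^pf_t-f_{t+p/2}\|^2\le\frac{2\,\mathbb E|X-p/2|}{w}\le\frac{\sqrt p}{w}=0.02^2.\tag{2.16}$$

The Fourier transform gives

$$\|(U_\beta^2-I)U_{1/2}^p\|\le\sup_{0\le s\le1}(4\beta\sqrt s+4\beta^2s)(1-s)^{p/2}\le\frac{4\beta}{\sqrt p}+\frac{8\beta^2}p.\tag{2.17}$$

Take $r$ so large that the last expression is at most $0.01$. Then $p/4>2\beta(\beta-1)$, so any parameters of the stated form satisfy $\sum\tau_k=+\infty$.

We shall take $N=UP_C$, where $C$ is an intersection of half-spaces, one for each stage of an inductive construction. A stage starts from a finitely supported vector $A(f_t+e)$ with $A\ne0$ and $\|e\|\le0.02$. The first stage starts from $f_0$. In describing a stage we divide all vectors by $A$.

*The steps of size $1/2$.* Apply $U_{1/2}$ $p$ times. By (2.16), the result $y$ is within $0.04$ of $f_{t'}$, where $t'=t+p/2$.

*The half-space.* Choose $T\ge t'+w$ to the right of the supports of all vectors used so far. Put

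$$f=f_T,\qquad i^*=T-t',\qquad a_i=\langle U^iy,f\rangle,\qquad\theta_i=\max\{3/4,a_0,\dots,a_i\}.$$

Then $\theta_{i^*-0.3w}=3/4$ and $\theta_{i^*}\ge0.96$. Hence some $i$ with $i^*-0.3w\le i<i^*$ satisfies $a_{i+1}\ge\theta_i+0.7/w$. The half-space of this stage is $H=\{x:\langle x,f\rangle\le\theta_i\}$. Take $i$ steps of size $1$, arriving at $y^*=U^iy$. All points so far lie in $H$.

*The long steps.* The first long step leads to $U_\beta y^*$, and

$$h:=\langle U_\beta y^*,f\rangle-\theta_i=\beta a_{i+1}-(\beta-1)a_i-\theta_i\ge0.7\beta/w.$$

The projection of this point onto $H$ is $U_\beta y^*-hf$. So the second long step, taken with the operator $UP_H$, leads to

$$y'=U_\beta^2y^*-\beta hf_{T+1},\qquad\beta h\ge70 .$$

By (2.17), $U_\beta^2y^*$ is within $0.06$ of $f_{t'+i}$. Since $1.06/70<0.02$, the vector $y'$ has the form required at the start of a stage, with $|A|$ multiplied by at least $70$.

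*The final shifts.* We claim that $U^ly'\in H$ for all $l\ge0$. If $l+1\le0.9w$, then $\langle U^ly',f\rangle\le1.06-7<0$. If $l\ge0.9w$, then $t'+i+l-T\ge0.6w$, so $\langle U^ly',f\rangle\le0.46$. End the stage with steps of size $1$ until the support lies to the right of that of $f$. These steps are counted in the next block. All later points are orthogonal to $f$, and hence lie in $H$.

Finally, restore the factor $A$ in each stage, and let $C$ be the intersection of all the half-spaces. It contains $0$. It also contains every constructed point, except those reached by the first long step of a stage. Each exceptional point violates only the half-space of its own stage. The normals are mutually orthogonal, so its projection onto that half-space is its projection onto $C$. The constructed sequence is therefore an orbit of (1.1) for the *ne* operator $UP_C$, and it is unbounded. □

## 3 Applications

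### 3.1 Zeros of maximal monotone operators

Let $T$ be a maximal monotone operator with a zero, fix $\gamma>0$, and put $J=(I+\gamma T)^{-1}$. The relaxed proximal point algorithm of Eckstein and Bertsekas [10], with constant proximal parameter, is

$$x^{k+1}=(1-\rho_k)x^k+\rho_kw^k,\qquad\|w^k-Jx^k\|\le\varepsilon_k.\tag{3.1}$$

Both [10] and [15] assume $\rho_k<2$. The scheme has the form (2.1) with $N=2J-I$, $\alpha_k=\rho_k/2$ and $y^k=2w^k-x^k$. Every *ne* operator on $\mathcal H$ arises in this way [2], so both directions of Theorem 2.3(ii) apply.

Suppose that $\rho_k\ge0$ is periodic with exactly one value above $2$ per period, and that $\sum\rho_k\varepsilon_k<+\infty$. Then (3.1) converges weakly to a zero for every such $T$ if and only if the sum of $\rho_k(2-\rho_k)$ over a period is nonnegative. In particular, $n$ ordinary proximal steps may alternate with one step of factor $\rho>2$ exactly when

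$$\rho\le1+\sqrt{n+1}.$$

### 3.2 Variational inequalities and the split feasibility problem

Let $C$ be nonempty, closed and convex. Let $f$ be $\nu$-co-coercive on all of $\mathcal H$, that is, $\langle fx-fy,x-y\rangle\ge\nu\|fx-fy\|^2$ with $\nu>0$. For $\gamma\in(0,2\nu)$, the fixed points of $S=P_C(I-\gamma f)$ are the solutions of the variational inequality for $f$ on $C$. By the composition rule for averaged operators [7],

$$S=(1-\theta)I+\theta N,\qquad\theta=\frac{2\nu}{4\nu-\gamma},$$

with $N$ *ne*. Thus, if a solution exists, $x^{k+1}=(1-\rho_k)x^k+\rho_kSx^k$ converges weakly to a solution whenever $\alpha_k=\theta\rho_k$ is compensated and satisfies (a).

The split feasibility problem asks for $x\in C$ with $Ax\in D$, where $D$ is closed and convex and $A\ne0$ is a matrix. When it has a solution, it is the case $f=A^T(I-P_D)A$, $\nu=\|A\|^{-2}$ [4]. The CQ algorithm therefore admits the same relaxation factors.

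### 3.3 The convex feasibility problem

Let $C_1,\dots,C_m$ be closed convex sets with a common point, and let $\lambda_i>0$ have sum one. Then $S=\sum\lambda_iP_{C_i}$ has fixed point set $\bigcap C_i$, and $2S-I$ is *ne* [2]. The simultaneous projection method $x^{k+1}=(1-\rho_k)x^k+\rho_kSx^k$ converges weakly to a common point whenever $\{\rho_k/2\}$ is compensated and satisfies (a). The periodic factors $(1,1+\sqrt2)$ and $(1,1,1,3)$ are examples.

## 4 Further discussions

Theorem 2.1 decides convergence for all compensated parameter sequences. Compensation is necessary for periodic sequences with one long step per period. For pairs of large steps, Theorem 2.4 shows that (2.15) has the correct order. We have not shown that compensation is necessary in general, and a characterization of all nonnegative sequences that work for every *ne* operator remains open.

Our theorems concern one operator and its summable perturbations. They do not cover the freely varying operators of [15, Theorem 2.1], and they make no claim that long steps improve the rate of convergence.

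## References

[1] Altschuler J M and Parrilo P A 2023 Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization arXiv:2309.16530

[2] Bauschke H H and Combettes P L 2017 *Convex Analysis and Monotone Operator Theory in Hilbert Spaces* 2nd edn (Cham: Springer)

[3] Bravo M, Cominetti R and Pavez-Signé M 2019 Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces *Math. Program.* **175** 241-62

[4] Byrne C L 2004 A unified treatment of some iterative algorithms in signal processing and image reconstruction *Inverse Problems* **20** 103-20

[5] Combettes P L 2001 Quasi-Fejérian analysis of some optimization algorithms *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications* (Amsterdam: Elsevier) 115-52

[6] Combettes P L and Madariaga J I 2025 A geometric framework for stochastic iterations *Preprint*

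[7] Combettes P L and Yamada I 2015 Compositions and convex combinations of averaged nonexpansive operators *J. Math. Anal. Appl.* **425** 55-70

[8] Cominetti R, Soto J A and Vaisman J 2014 On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis *Israel J. Math.* **199** 757-72

[9] Cortild D and Peypouquet J 2024 Krasnoselskii-Mann iterations: inertia, perturbations and approximation arXiv:2401.16870

[10] Eckstein J and Bertsekas D P 1992 On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators *Math. Program.* **55** 293-318

[11] Grimmer B 2024 Provably faster gradient descent via long steps *SIAM J. Optim.* **34** 2588-608

[12] Groetsch C W 1972 A note on segmenting Mann iterates *J. Math. Anal. Appl.* **40** 369-72

[13] Reich S 1979 Weak convergence theorems for nonexpansive mappings in Banach spaces *J. Math. Anal. Appl.* **67** 274-6

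[14] Xu H K 2006 A variable Krasnosel'skii-Mann algorithm and the multiple-set split feasibility problem *Inverse Problems* **22** 2021-34

[15] Yang Q and Zhao J 2006 Generalized KM theorems and their applications *Inverse Problems* **22** 833-44

[16] Zames G and Falb P L 1968 Stability conditions for systems with monotone and slope-restricted nonlinearities *SIAM J. Control* **6** 89-108
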